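# Optimality of vertical flight in a simplified Goddard model with a steerable thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We take the simplified Goddard model of Dmitruk and Samylovskiy (constant mass in the equation of motion, flat gravity, a strictly convex resistance depending only on the speed, start from rest, fixed final time) and let the thrust point in any direction. We prove that a vertical flight gives the greatest final height, for every flight time and fuel supply, in two cases. The first is a thrust-to-weight ratio of at least 2. The second is a resistance whose linear part carries, at the terminal speed, at least the fraction $\gamma_*=0.2031\ldots$ of the weight, where $\ln\gamma_*=2(\gamma_*-1)$. The constant $\gamma_*$ is sharp, and 2 cannot be replaced by $9/8$. For a quadratic resistance with a small linear part and a thrust close to the weight, tilting wins for suitable time and fuel, although the second variation with respect to steering favours the vertical.

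## 1 Introduction

We study the problem

$$
\begin{cases}
\dot s=z, & s(0)=0,\quad s(T)\to\max,\\
\dot v=U-\varphi(|v|)\,v/|v|-g\mathbf e, & v(0)=0,\\
\dot m=-|U|, & m(0)-m(T)\le\Delta m,\\
|U|\le 1.
\end{cases}\tag{1}
$$

The velocity $v=(w,z)\in\mathbb R^2\times\mathbb R$ has horizontal part $w$ and vertical part $z$. The unit vector $\mathbf e$ points upwards, $s$ is the height, and $U$ is the thrust. The time $T$ is fixed and there are no state constraints. Our assumptions are:

- $0<g<1$ and $0<\Delta m<T$;
- $\varphi\in C^1[0,\infty[$, $\varphi(0)=0$ and $\varphi'(0)\ge0$;
- $\varphi''(r)$ exists, is continuous and is positive for $r>0$.

With $U=u\mathbf e$, $0\le u\le1$, this is the model of Dmitruk and Samylovskiy [1] for a medium that resists equally in both directions. They listed the possible types of its extremals. Like Goddard's original problem [2] and its time-constrained version [3], their model prescribes a vertical path. Nonvertical flights have been studied for transfers to a given target [4, 5], by necessary conditions and numerical methods.

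We ask whether a rocket that only seeks height would choose the vertical by itself. The question arises from a special feature of [1]: the flight may end with a fall. It is well known that under a superlinear resistance a horizontally fired bullet falls more slowly than a dropped one (see, e.g., [6]). Some thrust might therefore be well spent sideways. We have not found this question in the literature.

The answer involves two dimensionless numbers. Define the terminal speed $v_\infty$ by $\varphi(v_\infty)=g$, and put

$$
n=1/g,\qquad \gamma=\varphi'(0)\,v_\infty/g\in[0,1[.
$$

Let $\gamma_*$ be the root of $\ln\gamma=2(\gamma-1)$ in $]0,1[$. Note that $0.2<\gamma_*<0.21$. We prove the following.

- If $n\ge2$ or $\gamma\ge\gamma_*$, the optimal control is unique and vertical (Theorem 5.1).
- For every $\gamma<\gamma_*$, and also for every $n\in\,]1,9/8]$, the remaining data can be chosen so that no vertical control is optimal (Theorem 6.1).
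- Vertical flight can lose for the quadratic resistance of [1], when $\gamma\le1/10$ and $n$ is close to 1. The second variation in the thrust direction never detects this (Theorem 7.1).

Optimality is proved by verification functions in the sense of Krotov [7]. The auxiliary vertical problem is solved by a form of Miele's classical argument for linear integrals [8].

## 2 Preliminaries

We measure velocity in units of $v_\infty$ and time in units of $v_\infty/g$, keeping the same letters. Put $r=|v|$, $u=|U|$, $k(r)=\varphi(r)/r$ and $\mu(t)=\int_0^tu\,dt$. The problem becomes

$$
\int_0^Tz\,dt\to\max,\qquad \dot v=U-k(r)v-\mathbf e,\qquad v(0)=0,\qquad u\le n,\qquad \mu(T)\le M,\tag{2}
$$

where $0<M<nT$. The function $k$ increases, $k(0)=\gamma$ and $k(1)=1$. We extend $\varphi$ as an odd function and write $f_+=\max\{f,0\}$. A control is *vertical* if it is parallel to $\mathbf e$.

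Relations containing time derivatives hold almost everywhere. We often use the fact that two Lipschitz functions of time have equal derivatives a.e. on the set where they coincide.

For $c\ge0$ define the convex function

$$
Y_c(v)=\max\{\nu\cdot v-c(1-\nu_3):\ |\nu|=1,\ \nu_3\ge0\}.
$$

Thus $Y_c+c$ equals $|v+c\mathbf e|$ if $z\ge-c$, and $|w|$ otherwise. Clearly,

$$
z\le Y_c\le r,\qquad Y_{c'}-(c-c')\le Y_c\le Y_{c'}\quad\text{for }c\ge c'.\tag{3}
$$

For a maximizer $\nu$ put $\delta=1-\nu_3\in[0,1]$ and $\xi=\nu\cdot v$. Writing $Y=Y_c(v)$, we have

$$
\xi=Y+c\delta,\qquad z\le Y-(Y+c)\delta.\tag{4}
$$

If $Y+c>0$, the maximizer is unique, and $\delta=0$ implies $w=0$.

Along a trajectory, and for a Lipschitz function $c(t)$,

$$
\dot Y\le u-1-k(r)\xi+(1-\dot c)\delta.\tag{5}
$$

Indeed, freeze $\nu$ at a time $t$. Then $Y-\nu\cdot v+c\delta$ has a minimum at $t$, so $\dot Y=\nu\cdot\dot v-\dot c\,\delta$.

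Let $X(\mu)$ be the velocity reached by burning the fuel $\mu$ at full vertical thrust:

$$
X'=1-(1+\varphi(X))/n,\qquad X(0)=0.
$$

This function strictly increases, and $\varphi(X)<n-1$.

**Lemma 2.1.** *Along any admissible trajectory, $z\le Y_c(v)\le X(\mu)$ for $c=X(\mu)/(n-1)$.*

*Proof.* Put $\theta=u/n$ and $d=1-\varphi(X)/(n-1)\le 1$. Then $1-k(X)c=d$ and $\dot c=\theta d$. Where $Y>X$, we have $r>X$, so $k(r)\xi\ge\varphi(X)+k(X)c\delta$. There (5) gives

$$
\frac{d}{dt}\bigl(Y-X(\mu)\bigr)\le(1-\theta)\bigl(\delta d-1-\varphi(X)\bigr)\le0 .
$$

Since $Y=X=0$ at $t=0$, the claim follows. ∎

## 3 The best vertical flight

For $0<a\le X(M)$ let $x_a(t)$ be the velocity under the following upward thrust. First $u=n$, until the velocity is $a$. Then $u=1+\varphi(a)$, while fuel remains. Then $u=0$. The value $x_a(T)>-1$ is continuous in $a$.

The function $\eta(x)=(1+\varphi(x))/\varphi'(x)-x$ strictly decreases for $x>0$, and $\eta(0+)>1$. If $-x_a(T)\le\eta(a)$ for $a=X(M)$, we choose this $a$. Otherwise, by continuity, we choose $a<X(M)$ with $-x_a(T)=\eta(a)$.

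In both cases the fuel is exhausted before $T$. In the second case this holds because $M/n<T$ and $x_a(T)<a$.

From now on we write

$$
x^*=x_a,\qquad h=-x^*(T)<1,\qquad \pi(x)=\frac{x+h}{1+\varphi(x)},\qquad p(\mu)=\pi\bigl(\min\{X(\mu),a\}\bigr).
$$

For $x>0$ the sign of $\pi'(x)$ is that of $\eta(x)-h$. This gives three properties, for $0\le\mu\le M$.

- **(P1)** The function $p$ is nondecreasing, and $p(\mu)>h$ for $\mu>0$.
- **(P2)** We have $\pi(y)\le p(\mu)$ for $0\le y\le X(\mu)$, and for all $y\ge0$ if $X(\mu)>a$. Equality requires $y=\min\{X(\mu),a\}$.
- **(P3)** We have $\pi(a)\varphi'(a)\le1$, with equality if $a<X(M)$.

Set $\pi_+(x)=0$ for all $x\le-h$, and define

$$
G(x)=\int_{-\infty}^x\pi_+(y)\,dy,\qquad \Gamma(\mu)=\int_0^\mu p(y)\,dy.
$$

**Proposition 3.1.** *The flight $x^*$ is the unique best vertical flight. If $h\le0$, it is the unique optimal flight in (2).*

*Proof.* Let $t_0$ be the first time at which $x^*\ge-h$. Since $-h<a$, it belongs to the arc of full thrust. By Lemma 2.1, any competitor has $z\le X(nt)=x^*$ on $[0,t_0]$.

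If the competitor is vertical, or if $h\le0$, then $\dot z\le U_3-1-\varphi(z)$ whenever $z>-h$. If $h>0$, then also $\pi\le h$ on $[-h,0]$, since $\varphi(r)\le r$ for $r\le1$. Together with (P1) and (P2), this yields

$$
z+h+\frac d{dt}G(z)\le\pi_+(z)\,U_3\le p_+(\mu)\,u.\tag{6}
$$

Hence

$$
\int_{t_0}^T(z+h)\,dt\le G(x^*(t_0))+\int_0^Mp_+\,d\mu .
$$

For $x^*$ all these relations are equalities.

Conversely, equality forces $U=n\mathbf e$ on $[0,t_0]$ and $\mu(T)=M$. After $t_0$ the thrust must point upwards and act only when $z=\min\{X(\mu),a\}$. A coasting point loses velocity and cannot return to this curve. So the competitor follows the curve until its fuel ends, and coincides with $x^*$. ∎

In the terminology of [1], $x^*$ is of type Ia or Ib. In Sections 4 and 5 we assume that $0<h<1$. Our aim there is the inequality

$$
\int_0^T(z+h)\,dt\le G(0)+\Gamma(M),\tag{7}
$$

which is an equality for $x^*$.

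## 4 Estimate of the descent

Fix $\gamma_0\in\{0,\gamma_*\}$ with $\gamma_0\le\gamma$, and put

$$
c_0=1/(1-\gamma_0),\qquad B=\{v:\ Y_{c_0}(v)\le0\}.
$$

The convex set $B$ consists of the ball $|v+c_0\mathbf e|\le c_0$ and the cylinder below it. We show that in $B$ a unit of fuel is worth at most $h$, whatever its direction.

**Lemma 4.1.** *There is a Lipschitz function $W:\mathbb R^3\to[0,G(0)]$, equal to $G(0)$ where $Y_{c_0}\ge0$, such that along every admissible trajectory*

$$
z+h+\frac d{dt}W(v)\le hu\qquad\text{for a.a. }t\text{ with }v(t)\in B.\tag{8}
$$

*Proof.* We first construct an analogous function $V$ for $h=1$.

**Step 1. Construction.** For $0\le r<1$ put

$$
\omega(r)=1-\frac{1-r}{1-\varphi(r)},\qquad G_1(-r)=\int_r^1(1-\omega(y))\,dy,\qquad \Theta(r)=\frac53\gamma_0\int_0^ry\,\omega(y)\,dy,
$$

and extend $G_1$ and $\Theta$ to $r=1$ by continuity. Convexity of $\varphi$ implies that $\omega$ increases and $0\le\omega\le r$. Also $\omega=r-\varphi\,(1-\omega)$ and $\varphi\ge\gamma_0r$. Therefore

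$$
0\le\Theta'\le\omega,\qquad \Theta\le\tfrac12r\Theta',\qquad \Theta(1)<\tfrac18,\qquad \omega\le(1-\gamma_0)r+\tfrac35\Theta'.\tag{9}
$$

Let $\sigma=-z/r$ and $\bar v=v/\max\{1,r\}$. Note that $v\in B$ implies $\bar v\in B$. Define

$$
A(v)=G_1(0)+Y_{c_0}(v),\qquad C(v)=G_1(-r)+(r-\Theta(r))(1-\sigma)\quad(r\le1),
$$

$$
V(v)=\max\{A(v),\,A(\bar v),\,C(\bar v)\}\qquad(v\in B).
$$

These functions are Lipschitz, with $C(0)=G_1(0)$.

For $0<r\le1$ the inclusion $v\in B$ means that $\sigma\ge\sigma_0:=(1-\gamma_0)r/2$. Here $\sigma_0>3r/8$. Moreover, either $\Theta\equiv0$ or $\sigma_0<2/5$. Since $C$ decreases in $\sigma$, (9) gives

$$
C-G_1(0)=\int_0^r\omega-r\sigma-\Theta(r)(1-\sigma)\le\Theta(r)\bigl(\sigma_0-\tfrac25\bigr)\le0 .
$$

Since $\omega$ increases, we also have

$$
C-G_1(z)=\int_{r\sigma}^r\omega-\Theta(r)(1-\sigma)\ge(1-\sigma)\Bigl(\int_0^r\omega-\Theta(r)\Bigr)\ge0 .
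$$

Apply both estimates at $\bar v$. They show that on $B$

$$
V=G_1(y)\quad\text{for a unique }y\in[\max\{z,-1\},\,0],\tag{10}
$$

and $y=0$ where $Y_{c_0}=0$.

**Step 2. The inequality $1+z+\dot V\le u$ in $B$.** Three cases cover all possibilities.

1) *$V=A(v)$, and either $r\le1$ or $A(v)>A(\bar v)$.* This includes $v=0$. By (5) with $c=c_0$, it suffices to prove $z+\delta-k(r)\xi\le0$.

If $\xi\ge0$, this follows from $z+\delta\le Y(1-\delta)+(1-c_0)\delta\le0$.

If $\xi<0$, then $A(\bar v)\ge A(v)$ by the definition of $Y_{c_0}$. So $r\le1$ and $k(r)\le1$. By (4),

$$
z+\delta-k(r)\xi\le z+\delta-\xi\le\bigl(1-c_0-(Y+c_0)\bigr)\delta\le0 .
$$

2) *$V=C(v)$ and $0<r<1$.* In free flight,

$$
\dot r=\sigma-\varphi,\qquad \dot\sigma=(1-\sigma^2)/r.\tag{11}
$$

Hence, for $U=0$,

$$
1+z+\dot C=-(1-\sigma)\bigl[\omega\varphi+(\sigma-\varphi)\Theta'-(1+\sigma)\Theta/r\bigr].
$$

By (9) and $\gamma_0r\le\varphi$, the bracket is at least

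$$
\omega\varphi-\Bigl(\varphi+\frac{1-\sigma}2\Bigr)\Theta'\ \ge\ \omega\varphi\Bigl(\frac16-\frac53\gamma_0r+\frac56\sigma\Bigr)\ \ge\ 0 .
$$

It remains to check that $|\nabla C|\le1$. The tangential part of the gradient has length $(1-\Theta/r)\sqrt{1-\sigma^2}$. The radial part is $\omega-(1-\sigma)\Theta'-\sigma$. It lies in $[-\sigma,\sigma]$, because

$$
0\le\omega-(1-\sigma)\Theta'\le2\sigma_0+\bigl(\sigma-\tfrac25\bigr)\Theta'\le2\sigma_0+(\sigma-\sigma_0)\Theta'\le2\sigma .
$$

3) *$r\ge1$, and $V=C(\bar v)$ or $V=A(\bar v)$.* Then $\sigma>3/8$ and $V=f(\sigma)$, where

$$
f(\sigma)=(1-\Theta(1))(1-\sigma)\quad\text{or}\quad f(\sigma)=\mathrm{const}+\sqrt{1-2c_0\sigma+c_0^2}.
$$

Where $\sigma=1$, we have $\dot V=0$ and $1+z\le0$.

Let $\sigma<1$. The square root lies between $c_0\sqrt{1-\sigma^2}$ and $c_0$. So in both cases $f'\le-7/8$ and $|f'|\sqrt{1-\sigma^2}\le1$. As $|\nabla\sigma|=\sqrt{1-\sigma^2}/r$, equation (11) gives

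$$
\dot V\le u-\tfrac78(1-\sigma^2)/r .
$$

We therefore need $r-r^2\sigma\le\frac78(1-\sigma^2)$. For $\sigma\ge1/2$ the left side is at most $1-\sigma$, which suffices. For $3/8<\sigma<1/2$ it is at most $1/(4\sigma)$, and

$$
\tfrac72\,\sigma(1-\sigma^2)\ge\tfrac72\cdot\tfrac38\cdot\tfrac{55}{64}>1 .
$$

**Step 3. Passage to $h<1$.** Put $W=G(y)$ on $B$, with $y$ from (10), and $W=G(0)$ outside $B$. On $B$, $W$ is a $C^1$ function of $V$ with derivative

$$
j=\frac{(h+y)_+}{1+y}\in[0,h]
$$

(equal to zero near $y=-1$). Thus $\dot W\le hu-j\,(1+z)$. Finally, $j\,(1+z)\ge h+z$. For $z>-1$ this follows from $y\ge z$, and for $z\le-1$ from $j\le1$. ∎

## 5 Estimates of the ascent

Outside $B$ we use two different arguments.

### 5.1 Strong thrust

**Proposition 5.1.** *If $a\le n-1$, then (7) holds, with equality only for $x^*$.*

*Proof.* Take $\gamma_0=0$, so that $c_0=1$, and let $Y=Y_1(v)$. Let $F=W$ on $B$ and $F=G(Y)$ outside $B$. This function is locally Lipschitz and nonnegative, and $F(0)=G(0)$.

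Where $Y>0$, we have $k(r)\xi\ge\varphi(Y)$ and $0<\pi(Y)\le Y+h$. So (4) and (5) give

$$
z+h+\dot F\le\pi(Y)\,u-(1-h)\delta .
$$

Here $\pi(Y)\le p(\mu)$. If $X(\mu)>a$, this is (P2). Otherwise $X(\mu)\le n-1$, so Lemma 2.1 and (3) give $Y\le X(\mu)$, and (P2) applies again.

Together with (8) and (P1), we get $z+h+\dot F\le p(\mu)u$ on $[0,T]$. Integration gives (7).

Equality requires $u=0$ in $B$ and $\delta=0$, hence $w=0$, outside $B$. Then the control is vertical, and Proposition 3.1 applies. ∎

### 5.2 Large linear part of the resistance

Now let $\gamma\ge\gamma_*$, and take $\gamma_0=\gamma_*$. We estimate each excursion from $B$ separately, using a moving centre $-c(t)\mathbf e$.

**Lemma 5.1.** *Suppose that $Y_{c_0}(v(t'))=0$ and $Y_{c_0}(v)\ge0$ on $[t',t'']$. Then*

$$
\int_{t'}^{t''}(z+h)\,dt\le\Gamma\Bigl(\int_{t'}^{t''}u\,dt\Bigr),
$$

*and equality implies $w=0$ on $[t',t'']$.*

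*Proof.* **Step 1. The weights.** Put

$$
q=(1-\gamma_*)e^{-\gamma_*(t''-t)},\qquad \chi=\frac{1-q}{\gamma_*},\qquad \rho=\int_0^1\frac{y\,dy}{1-qy}=\frac{-\ln(1-q)-q}{q^2},\qquad c=\chi\rho .
$$

Differentiation gives

$$
\dot\chi=\gamma_*\chi-1,\qquad \dot\rho=1/\chi-2\gamma_*\rho,\qquad \dot c=1-\gamma_*c-\rho .
$$

The equation defining $\gamma_*$ says exactly that $\rho(t'')=c(t'')=c_0$. The integral formula shows that $\rho$ increases with $q$ and that $c$ decreases with $q$. Since $\gamma_*>1/5$, we obtain

$$
\chi\ge1,\qquad \rho\le c_0\le c\le\frac1{2\gamma_*}<2c_0 .
$$

Let $Y=Y_{c(t)}(v(t))$. By (3),

$$
Y(t')\le0,\qquad Y(t'')\ge0,\qquad Y+c\ge c_0.\tag{12}
$$

We also have $\xi\ge0$. If $z\le-c$, then $\xi=|w|$. Otherwise $\xi$ has the sign of $r^2+cz$. This is nonnegative, because $|v+c_0\mathbf e|\ge c_0$ gives $r^2+2c_0z\ge0$, and $c<2c_0$.

Let $\tilde\varphi(y)$ equal $\gamma_*y$ for $y\le0$, $\varphi(y)$ on $[0,a]$, and $\varphi(a)+\varphi'(a)(y-a)$ for $y\ge a$. By (P3), its slopes lie in $[\gamma_*,1/h]$. We have

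$$
k(r)\xi\ge\tilde\varphi(Y)+\gamma_*c\delta .
$$

For $Y>0$ this follows from $r\ge Y$ and convexity of $\varphi$. For $Y\le0$ it follows from $\xi\ge0$. Hence (5) becomes

$$
\dot Y\le u-1-\tilde\varphi(Y)+\rho\delta.\tag{13}
$$

**Step 2. A scalar motion with the same thrust.** Let $x$ solve

$$
\dot x=u-1-\tilde\varphi(x)+\lambda,\qquad x(t')=0,\qquad x\ge0,\quad\lambda\ge0,\quad\lambda x=0 .
$$

This is Skorokhod's reflection at zero. A Lipschitz solution is obtained by Picard iteration from $x(t)=f(t)-\min_{[t',t]}f$, where $f(t)=\int_{t'}^t(u-1-\tilde\varphi(x))\,dt$.

Put $\bar\mu=\int_{t'}^tu\,dt$. As long as $X(\bar\mu)\le a$, we have $x\le X(\bar\mu)$. Indeed, where $x>X$,

$$
\dot x\le u-1-\varphi(X)\le uX'.
$$

In particular, $x>a$ is possible only if $a<X(M)$. Put $\tilde\pi(x)=\pi(\min\{x,a\})$. Then (P1)–(P3) give

$$
x+h=\tilde\pi(x)\bigl(1+\tilde\varphi(x)\bigr),\qquad h\le\tilde\pi(x)\le p(\bar\mu).
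$$

Consequently,

$$
\int_{t'}^{t''}(x+h-h\lambda)\,dt=\int_{t'}^{t''}\tilde\pi(x)(u-\dot x)\,dt\le\Gamma(\bar\mu(t''))-h\,x(t'').\tag{14}
$$

**Step 3. Comparison.** Let $D=Y-x$ and $K=\max\{\chi D,\,hD\}$. By (13) and (4),

$$
\dot D\le\tilde\varphi(x)-\tilde\varphi(Y)+\rho\delta-\lambda,\qquad z-x\le D-(Y+c)\delta .
$$

Where $D>0$, we have $Y>0$. The lower bound on the slopes gives $\dot K\le-D+c\delta-h\lambda$, so

$$
z-x+h\lambda+\dot K\le-Y\delta .
$$

Where $D\le0$, the upper bound on the slopes gives $\dot K\le-D+h\rho\delta-h\lambda$. By (12),

$$
z-x+h\lambda+\dot K\le-(1-h)c_0\delta .
$$

Also by (12), $K(t')\le0$ and $K(t'')\ge-h\,x(t'')$. Thus

$$
\int_{t'}^{t''}(z-x+h\lambda)\,dt\le h\,x(t''),
$$

with strict inequality unless $\delta=0$ a.e. Adding (14) completes the proof. ∎

**Proposition 5.2.** *If $\gamma\ge\gamma_*$, then (7) holds, with equality only for $x^*$.*

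*Proof.* Let $M_0$ be the fuel burnt while $v\in B$. Let $M_1,M_2,\ldots$ be the amounts burnt on the components of the set $\{t:v(t)\notin B\}$. On this set $W(v)$ is constant. So Lemmas 4.1 and 5.1 give

$$
\int_0^T(z+h)\,dt\le G(0)+hM_0+\sum_{i\ge1}\Gamma(M_i).
$$

By (P1), $\Gamma$ is superadditive, and the right side is at most $G(0)+\Gamma(M)$. This bound is strict if $M_0>0$. So equality again requires $u=0$ in $B$ and $w=0$ outside $B$, and Proposition 3.1 applies. ∎

If $n\ge2$, then $\varphi(a)<n-1\le\varphi(n-1)$, so $a<n-1$. Propositions 3.1, 5.1 and 5.2 therefore prove our main result.

**Theorem 5.1.** *The vertical flight $x^*$ is the unique optimal flight in problem (2) in each of the following cases:*

1. *$x^*(T)\ge0$;*
2. *$\max x^*\le n-1$, which always holds if $n\ge2$;*
3. *$\gamma\ge\gamma_*$.*

## 6 Inoptimality of vertical flight

### 6.1 The effect of a small tilt

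In this section $k$ is Lipschitz on bounded sets. As auxiliary cases we also admit $n=1$ and the resistance $\varphi(r)=(2r-1)_+$. For this resistance, the reference flights considered below have speed $1/2$ at only finitely many moments.

Take a vertical flight $x(t)$ with thrust $u\mathbf e$, and a bounded measurable function $\beta$. Define $\psi$ and $\ell$ by

$$
\dot\psi=\varphi'(x)\psi-1,\quad\psi(T)=0,\qquad\qquad \dot\ell=u\beta-k(|x|)\,\ell,\quad\ell(0)=0 .
$$

**Lemma 6.1.** *Replacing the thrust by $u\,(\sin\varepsilon\beta,\,0,\,\cos\varepsilon\beta)$ changes the final height by $-\frac12\varepsilon^2\Omega(\beta)+o(\varepsilon^2)$, where*

$$
\Omega(\beta)=\int_0^T\psi\,\bigl(u\beta^2+k'(|x|)\operatorname{sign}(x)\,\ell^2\bigr)\,dt .
$$

*The second term is taken to be zero where $x=0$.*

*Proof.* The perturbed velocity tends to $x\mathbf e$ uniformly. The linear equation for $w$ then gives $w/\varepsilon\to(\ell,0)$ uniformly. Further,

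$$
\dot z=u\cos\varepsilon\beta-1-\varphi(z)-\Lambda,\qquad \Lambda=\bigl(k(r)-k(|z|)\bigr)z .
$$

Since $|z|(r-|z|)\le|w|^2/2$, we have $\Lambda=O(\varepsilon^2)$, and hence $z-x=O(\varepsilon^2)$.

Where $x=0$, it follows that $\Lambda=O(\varepsilon^3)$. At almost all other times, $\Lambda/\varepsilon^2\to\frac12k'(|x|)\operatorname{sign}(x)\ell^2$. By dominated convergence, $(z-x)/\varepsilon^2$ tends to the solution of

$$
\dot\zeta=-\varphi'(x)\zeta-\tfrac12\bigl(u\beta^2+k'(|x|)\operatorname{sign}(x)\ell^2\bigr),\qquad\zeta(0)=0 .
$$

Integrating $\frac d{dt}(\psi\zeta)$ gives $\int_0^T\zeta\,dt=-\Omega/2$. ∎

Suppose that the flight ends with a free fall from $x(t_1)=0$ to $x(T)=-h$. On the final coasting arc $\psi=\pi(x)$, as differentiation shows. Using $r=-x$ as the variable, we find that the fall contributes $-P(h)\,\ell(t_1)^2$ to $\Omega$, where

$$
P(h)=\int_0^h\frac{(h-r)\,k'(r)}{(1-\varphi(r))^2}\,\exp\Bigl(-2\int_0^r\frac{k(y)\,dy}{1-\varphi(y)}\Bigr)dr.\tag{15}
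$$

Note that $P(h)\le hP(1)$. As the duration of the fall grows, $h\to1$ and $P(h)\to P(1)$.

Suppose also that, for almost all $t<t_1$, we have $k(|x|)=\gamma$ and the second term of $\Omega$ vanishes. Take $\beta=e^{-\gamma(t_1-t)}/\psi$ on $[0,t_1]$, and $\beta=0$ afterwards. Then

$$
\Omega=R-P(h)R^2,\qquad R=\ell(t_1)=\int_0^{t_1}\frac{u\,e^{-2\gamma(t_1-t)}}{\psi}\,dt.\tag{16}
$$

So a tilt gains height whenever $P(h)R>1$.

### 6.2 Examples

Put

$$
R_\gamma=\int_0^1\frac{y\,dy}{1-(1-\gamma)y}=\frac{-\ln\gamma-(1-\gamma)}{(1-\gamma)^2},\qquad R_0=\infty .
$$

**Lemma 6.2.** *Let $\varphi$ satisfy the assumptions of Section 1, with $k$ Lipschitz on bounded sets, and let $P(1)R_\gamma>1$. Then there are $M$ and $T$ such that, for all $n>1$ close to 1, no vertical control is optimal.*

*Proof.* First let $n=1$. Consider the flight that hovers on $[0,M]$ and then falls. Every vertical competitor has $z\le0$, so $z+h+\frac d{dt}G(z)\le hu$, as in (6). Our flight gives equality, uses all the fuel and ends with $G=0$. It is therefore a best vertical flight.

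During the hover $\dot\psi=\gamma\psi-1$ and $\psi(M)=h<1$. With $\tau=M-t$ this gives

$$
\psi\le\frac{1-(1-\gamma)e^{-\gamma\tau}}{\gamma}\qquad(\psi\le1+\tau\ \text{ if }\gamma=0).
$$

So $R$ has a lower bound, independent of $h$, that tends to $R_\gamma$ as $M\to\infty$. For large $M$ and $T-M$ we get $P(h)R>1$. By (16), some tilted control is strictly better than all vertical ones.

This control remains admissible for $n>1$. The best vertical height grows only by $O(n-1)$, as one sees by replacing $U$ with $U/n$. ∎

**Theorem 6.1.** *Under the assumptions of Section 1, the following statements hold.*

1. *For every $\gamma\in[0,\gamma_*[$ there is a problem (2) with this $\gamma$ in which no vertical control is optimal.*
2. *For every $n\in\,]1,9/8]$ there is a problem (2) with this $n$ in which no vertical control is optimal.*

*Proof.* 1) Take

$$
k(r)=\gamma+(1-\gamma)\frac{(1+\varepsilon)\,r}{r+\varepsilon}.
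$$

Then $\varphi''>0$ and $k(1)=1$. Let $\varepsilon\to0$. On $[0,\sqrt\varepsilon]$ the factor multiplying $k'$ in $P(1)$ tends to 1 uniformly, and $k(\sqrt\varepsilon)-k(0)\to1-\gamma$. Hence $\liminf P(1)\ge1-\gamma$.

The inequality $(1-\gamma)R_\gamma>1$ is equivalent to $\ln\gamma<2(\gamma-1)$, that is, to $\gamma<\gamma_*$. So Lemma 6.2 applies for small $\varepsilon$.

2) Take $\varphi(r)=(2r-1)_+$ and $M=n/(2(n-1))$, so that $X(M)=1/2$. Burn all the fuel at full vertical thrust, and then coast for a long time. Since $\pi(x)=x+h$ increases on $[0,1/2]$, inequality (6) holds with $a=1/2$. So this is a best vertical flight.

During the burn $\dot\psi=-1$, and $\psi=h+1/2$ at its end. Therefore

$$
R=n\ln\Bigl(1+\frac1{(n-1)(2h+1)}\Bigr)\ge n\ln\Bigl(1+\frac1{3(n-1)}\Bigr)\ge\frac98\ln\frac{11}3>1.46,
$$

because the middle expression decreases in $n$.

For $r>1/2$ the exponential in (15) equals $4r(1-r)$. Thus $P(1)=\int_{1/2}^1dr/r=\ln2>0.69$. So $P(h)R>1$ for large $T$, and a tilted control wins strictly.

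Finally, approximate $\varphi$ locally uniformly by functions that satisfy our assumptions and equal 1 at $r=1$. By Gronwall's lemma the final heights converge uniformly over all admissible controls. So the strict inequality persists. ∎

**Remark 6.1.** In the second example, fix $h=3/4$ and let $n\to1$. Then $R$ and the height of the apex tend to infinity, while the length of the fall stays fixed. So tilting also wins in some flights that never return to the launch level.

## 7 The quadratic resistance

Let the resistance in (1) be $k_0r+\frac b2r^2$, with $b>0$ and $k_0\ge0$. In the units of (2),

$$
\varphi(r)=\gamma r+\kappa r^2,\qquad\kappa=1-\gamma,\qquad\gamma=\frac{2k_0}{k_0+\sqrt{k_0^2+2bg}} .
$$

Here $1-\varphi=(1-r)(1+\kappa r)$. The exponential in (15) equals $(1-r)^{2/(1+\kappa)}(1+\kappa r)^{2\kappa/(1+\kappa)}$. The substitution $y=(1-r)/(1+\kappa r)$ gives

$$
P(1)=\kappa\int_0^1\frac{y^{\gamma/(2-\gamma)}}{1+\kappa y}\,dy,\qquad\text{whence}\qquad \ln(1+\kappa)-\frac{\kappa\gamma}2\le P(1)\le\ln(1+\kappa).\tag{17}
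$$

**Theorem 7.1.** *Let $\varphi(r)=\gamma r+(1-\gamma)r^2$, where $0\le\gamma<1$.*

1. *If $\gamma\le1/10$, there are $M$ and $T$ such that, for all $n>1$ close to 1, no vertical control is optimal.*
2. *For all $\gamma$, all $n>1$ and all $0<M<nT$, there is $\alpha>0$ such that $\Omega(\beta)\ge\alpha\int_0^Tu\beta^2\,dt$ along $x^*$ for every $\beta$.*

*Proof.* 1) By (17), $P(1)\ge\ln1.9-0.045>0.59$. Also $R_\gamma\ge R_{0.1}>1.73$. The product exceeds 1, so Lemma 6.2 applies.

2) If $h\le0$, then $x^*\ge0$ and $\psi$ has a positive minimum on the burn, so the claim is clear.

Let $h>0$, and write $x=x^*$. On $[0,t_1]$ we have $0\le x\le a$, so $h\varphi'(x)\le1$ by (P3). Since $\psi(t_1)=h$, it follows that $\psi\ge h$ there.

Put $y=x+1/\kappa$ and $k=k(x)$. On the same interval,

$$
\frac d{dt}\frac{\ell^2}{y}=u\beta^2-u\Bigl(\beta-\frac\ell y\Bigr)^2+\frac{1+kx-2ky}{y^2}\,\ell^2\le u\beta^2+\kappa\ell^2 .
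$$

Hence $\kappa\,\ell(t_1)^2\le I$, where $I=\int_0^{t_1}(u\beta^2+\kappa\ell^2)\,dt$. By (17),

$$
\Omega\ge hI-hP(1)\,\ell(t_1)^2\ge h\Bigl(1-\frac{\ln(1+\kappa)}\kappa\Bigr)I .
$$

The coefficient is positive, and $u=0$ after $t_1$. ∎

Thus, in the situation of part 1, every fixed steering profile that is nonzero on the burn loses height at small amplitude. A flight with a finite tilt nevertheless ends higher than $x^*$.

## 8 Conclusion

In the simplified Goddard model with a strictly convex resistance, the restriction to vertical flight costs nothing if $g\le1/2$ or if $\varphi'(0)v_\infty\ge\gamma_*g$. The optimal control in space is then unique, and it is bang-bang or bang-singular-bang. The threshold $\gamma_*$ is exact for this class of resistances. For weak engines the restriction can cost height, even under a purely quadratic resistance.

We have not determined the exact thrust-to-weight ratio above which vertical flight is optimal for all admissible resistances. Our results place it between $9/8$ and $2$. The form of the optimal nonvertical flights also remains open.
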